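# The Size of Higher-order Gradients: Tight Bounds at All Simple Types and the Limits of Smooth Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

In the pullback language of Mak and Ong, the gradient of a higher-order program is an element of a dual type. We determine how large such elements are in the model of convenient vector spaces. Fix a simple type of order $k\ge1$, a bounded set of gradients, and a bounded set of directions in which they must be accurate to within $\varepsilon$. Each gradient can then be replaced by a *tape*, a linear combination of evaluations, whose length is a $(k-1)$-fold exponential of $\varepsilon^{-o(1)}$. In the worst case this growth is necessary, even for arbitrary encodings in bits. Random tapes, accurate in mean square in each direction separately, need only $\varepsilon^{-2-o(1)}$ entries at every order, and the exponent $2$ is optimal for $k\ge2$. These bounds are information-theoretic. We also characterise the types, duals included, that admit a smooth gradient descent step for all smooth losses. Among simple types they are exactly those of order at most one.

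## 1 Introduction

Reverse-mode *automatic differentiation* (AD) [1] owes its place in machine learning to three facts about a loss $L:\mathbb R^n\to\mathbb R$.

- The gradient of $L$ at a point is a small object, namely $n$ numbers.
- One run of reverse mode delivers all of them, whereas forward mode takes $n$ runs.
- The gradient can be turned into an update that lowers the loss.

Mak and Ong [16] extend reverse mode to parameters of any type $\sigma$ by treating it as the pullback of differential 1-forms. Their concrete model is the category of convenient vector spaces [2, 13]. There a gradient is a bounded linear functional on $\sigma$, and the Hahn–Banach theorem ensures that such functionals separate points. This suffices for correctness, but it says nothing about storing a gradient or training with it.

*How much of the three facts survives at higher types?* We answer this in the same model. Our results cover all smooth functionals, so they remain valid when smooth primitives such as integration are added to the language.

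**Contributions.** Section 2 defines several measures for the size of a gradient at accuracy $1/t$. Put $T_1(t)=t$ and $T_{k+1}(t)=\exp T_k(t)$. In Section 3 we prove matching upper and lower bounds at every simple type of order $k$. The worst case is taken over bounded sets of gradients and of directions.

| Measure | Worst-case growth | Orders | Theorem |
|---|---|---|---|
| Tape length, dimension, bits | $T_k(t^{o(1)})$ | $k\ge1$ | 3.9 |
| Length of a random tape | $t^{2\pm o(1)}$ | $k\ge2$ | 3.10 |
| Bits of a randomised code | $T_{k-1}(t^{o(1)})$ | $k\ge3$ | 3.10 |

The upper bounds come from a coordinate system (Theorem 3.6). Each simple type has a single sequence of evaluations that achieves the optimal growth on all bounded sets. These evaluations take over the role of the projections that select the rows of a Jacobian.

The lower bounds also separate the two modes of AD. Convex training over a bounded convex set takes $O(t)$ reverse-mode queries at every order, but a deterministic method can need a tower of forward-mode queries (Corollary 3.11).

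In Section 4 we give a grammar for the types that admit a smooth descent step (Theorem 4.1). At every other type, beginning with $(\mathsf R\Rightarrow\mathsf R)\Rightarrow\mathsf R$, each smooth optimiser makes no progress on some quadratic loss.

Section 5 discusses related work and Section 6 lists what remains open. Proofs not given in the text are in the Appendix.

## 2 Higher-order Gradients

### 2.1 Types and Interpretation

The types of [16] are
$$\sigma,\tau::=\mathsf R\mid\sigma\times\tau\mid\sigma\Rightarrow\tau\mid\sigma^*.$$
A type is *simple* if it contains no dual. The *order* of a simple type is given by
$$\operatorname{ord}\mathsf R=0,\qquad \operatorname{ord}(\sigma\times\tau)=\max(\operatorname{ord}\sigma,\operatorname{ord}\tau),\qquad \operatorname{ord}(\sigma\Rightarrow\tau)=\max(\operatorname{ord}\sigma+1,\operatorname{ord}\tau).$$

A *disk* is an absolutely convex set. A bounded disk $D$ in a Hausdorff locally convex space $E$ spans a normed space $E_D$, whose norm $|\cdot|_D$ is the gauge of $D$. The space $E$ is *convenient* if $E_D$ is complete for every closed bounded disk $D$. A map is *smooth* if it takes smooth curves to smooth curves. Smoothness depends only on the bounded sets.

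We interpret $\mathsf R$ as $\mathbb R$, products as products, $\sigma\Rightarrow\tau$ as $C^\infty([\![\sigma]\!],[\![\tau]\!])$, and $\sigma^*$ as the space $[\![\sigma]\!]'$ of bounded linear functionals. We write $C^\infty(E)$ for $C^\infty(E,\mathbb R)$. We use the following facts from [13, §§2–5].

- **(F1)** A set $B\subseteq C^\infty(E,F)$ is bounded if and only if, for each smooth curve $c$, each derivative of $f\circ c$ is bounded on compact intervals uniformly in $f\in B$. A subset of $E'$ is bounded if and only if it is uniformly bounded on each bounded subset of $E$, and it is then bounded in $C^\infty(E)$. The space $E'$ separates the points of $E$.
- **(F2)** Convenient spaces and smooth maps form a Cartesian closed category. A multilinear map is smooth if and only if it is bounded. Differentiation $d:C^\infty(E,F)\to C^\infty(E,L(E,F))$ is bounded and linear, and satisfies the chain rule. Hence $d^j:C^\infty(E,F)\to C^\infty(E^{j+1},F)$ is bounded. Smooth maps between Fréchet spaces are continuous.
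- **(F3)** If the sequence $n^j(x_n-x)$ is bounded for every $j$, then there is a smooth curve $c$ with $c(1/n)=x_n$ for all $n\ge1$.

The *gradient* of $L\in C^\infty(E)$ at $x$ is $dL(x)\in E'$. The *pullback* of a 1-form $\omega\in C^\infty(F,F')$ along $f:E\to F$ is $\Omega(f)(\omega)(x)=\omega(f(x))\circ df(x)$.

### 2.2 Tapes

By currying, a simple type of order $k\ge1$ is isomorphic to a finite product of factors $\mathsf R$ and $\tau\Rightarrow\mathsf R$, where the largest order of a $\tau$ is $k-1$. An *evaluation* is either the projection onto a factor $\mathsf R$, or the projection onto a factor $\tau\Rightarrow\mathsf R$ followed by $\mathrm{ev}_x:f\mapsto f(x)$. A *tape of length $m$* is a linear combination of $m$ evaluations.

**Example 2.1.** On $\mathsf R\Rightarrow\mathsf R$, the loss $f(f(0))$ has the tape $\mathrm{ev}_{f(0)}+f'(f(0))\,\mathrm{ev}_0$ as its gradient. The loss $\int_0^1f^2$ has gradient $v\mapsto2\int_0^1fv$, which in general a tape can only approximate.

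A gradient at order one is a compactly supported distribution, so it involves only finitely many derivatives. This already fails at order two.

**Example 2.2.** Fix a smooth $b$ supported in $[-\frac13,\frac13]$ with $b(0)=1$. Let $b_n=b(\cdot-n)$ and let $\mathbf 1$ be the constant function. For $\Phi$ of type $(\mathsf R\Rightarrow\mathsf R)\Rightarrow\mathsf R$, put
$$\xi(\Phi)=\sum_{n\ge1}\frac{d^n}{ds^n}\Big|_{s=0}d\Phi(s\mathbf 1)(b_n).$$
For $\Phi$ in a bounded set and $|s|\le1$, the distributions $d\Phi(s\mathbf 1)$ form a bounded set, so they have a common compact support. The sum is therefore a fixed finite sum on each bounded set, and $\xi$ is a bounded functional. For $\Phi(f)=f(n)\,\varphi(f(0))$ we get $\xi(\Phi)=\varphi^{(n)}(0)$. Thus no finite number of derivatives on a bounded set of arguments controls $\xi$.

### 2.3 Measures of Size

A *problem* at $\sigma$ is a pair of nonempty bounded sets: directions $B\subseteq[\![\sigma]\!]$ and gradients $B'\subseteq[\![\sigma^*]\!]$. Write $\|\xi\|_B=\sup_{v\in B}|\xi(v)|$. For $t\ge1$ we define three quantities.

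- $\mathrm{len}(t)$ is the least $m$ such that each $\xi\in B'$ is within $1/t$, in $\|\cdot\|_B$, of a tape of length at most $m$. The evaluations may depend on $\xi$.
- $\dim(t)$ is the least dimension of a subspace of $[\![\sigma^*]\!]$ that has a point within $1/t$ of each $\xi\in B'$.
- $\mathrm{bits}(t)$ is the least $\beta$ for which there is a *code* of $\beta$ bits. This is a pair of maps $\mathrm{enc}:B'\to\{0,1\}^\beta$ and $\mathrm{dec}:\{0,1\}^\beta\times B\to\mathbb R$ with $|\mathrm{dec}(\mathrm{enc}\,\xi,v)-\xi(v)|\le1/t$ for all $\xi$ and $v$.

The quantities $\mathrm{rlen}(t)$ and $\mathrm{rbits}(t)$ are defined like $\mathrm{len}(t)$ and $\mathrm{bits}(t)$, except that the tape or code may depend on a random seed. We then ask for mean square error at most $1/t^2$ for each fixed $\xi\in B'$ and $v\in B$.

Let $\mathcal T_k$ be the class of nonnegative functions $g$ such that, for every $\delta>0$, we have $g(t)\le T_k(t^\delta)$ for all large $t$. This is the meaning of $T_k(t^{o(1)})$. For $0<\delta'<\delta$ and $C\ge1$,
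$$C\log(Ct)\;T_k(Ct^{\delta'})\le T_k(t^\delta)\quad\text{for all large }t.\tag{1}$$
If $k\ge2$, the factor $\log(Ct)$ in (1) can be replaced by $t^C$.

## 3 The Size of a Gradient

The classical way to approximate a family of functions is to sample them on a net of their domain. By Example 2.2, control of finitely many derivatives on one bounded set of arguments is not enough. We must make the error small on all bounded sets at once, and at higher types no countable family of bounded sets exhausts them. We use a countable family of possibly *unbounded* sets instead.

### 3.1 Divide: Nets

Call $E$ *b-compact* if every bounded subset is precompact in $E_D$ for some bounded disk $D$. For $k\ge1$, call $E$ *$k$-small* if for each bounded $A\subseteq E$ and each $\delta>0$ there is a bounded disk $D\supseteq A$ such that, for all large $t$, at most $T_{k+1}(t^\delta)$ translates of $D/t$ cover $A$. A $k$-small space is b-compact and $(k+1)$-small.

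A *network* for $E$ is a countable family $\mathcal N$ of subsets with the following property. For each bounded $A$ there are $N_1,N_2,\dots\in\mathcal N$, all containing $A$, such that $\bigcup_mF_m$ is bounded whenever each $F_m\subseteq N_m$ is finite. We say that $(N_m)$ *shrinks around* $A$.

**Lemma 3.1 (Bounded Sets).** *Let $E$ be b-compact. A set $B\subseteq C^\infty(E,F)$ is bounded if and only if, for every $j\ge0$ and every bounded $A\subseteq E$, the set*
$$\{d^jf(x)(v_1,\dots,v_j):f\in B,\ x,v_1,\dots,v_j\in A\}$$
*is bounded in $F$.*

**Lemma 3.2 (Networks).** *If $E$ is b-compact and has a network, then $C^\infty(E)$ has a network.*

For $B\subseteq C^\infty(E)$ put $\operatorname{dist}_B(x,y)=\sup_{f\in B}|f(x)-f(y)|$.

**Lemma 3.3 (Universal Nets).** *Let $k\ge2$, and let $E$ be $(k-1)$-small with a network. There is a sequence $(x_n)$ in $E$ with the following property. For all bounded $A\subseteq E$ and $B\subseteq C^\infty(E)$, all $\delta>0$ and all large $t$, each $x\in A$ satisfies $\operatorname{dist}_B(x,x_n)\le1/t$ for some $n\le T_k(t^\delta)$.*

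### 3.2 Conquer: Sampling

The next lemma says that a function which is small at the sample points is small in the space $C^\infty(E)$. Every bounded functional, including that of Example 2.2, is then small on it.

**Lemma 3.4 (Sampling).** *Suppose that $k=1$ and $E=\mathbb R^q$, or that $k\ge2$ and $E$ is $(k-1)$-small with a network. There is a sequence $(x_n)$ in $E$ with the following property. For bounded $B\subseteq C^\infty(E)$ and $0<\delta<1$, let*
$$I_t=\{n\le T_k(t^\delta):\|\mathrm{ev}_{x_n}\|_B\le t^\delta\}.$$
*Then the set*
$$S(B,\delta)=\{t^{1-\delta}f:\ t\ge1,\ f\in B,\ |f(x_n)|\le1/t\text{ for all }n\in I_t\}$$
*is bounded in $C^\infty(E)$.*

### 3.3 Combine

Rounding the sampled values gives nets in $C^\infty(E)$, which closes the induction on the order.

**Proposition 3.5.** *Let $k\ge1$. Every simple type of order at most $k$ denotes a $k$-small space with a network.*

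In particular, by Lemma 3.1, the gradients of a smooth loss over a bounded set of parameters of simple type form a bounded set.

**Theorem 3.6 (Coordinates).** *Let $\sigma$ be a simple type of order $k\ge1$. There is a sequence $\ell_1,\ell_2,\dots$ of evaluations, depending only on $\sigma$, with the following property. For every problem $(B,B')$, every $\delta>0$ and all large $t$, each $\xi\in B'$ has coefficients $c_p$, for $p\le T_k(t^\delta)$, such that*
$$\Big\|\xi-\sum_pc_p\ell_p\Big\|_B\le\frac1t\qquad\text{and}\qquad\sum_p|c_p|\,\|\ell_p\|_B\le t^\delta.$$

*Proof.* First let $[\![\sigma]\!]=G=C^\infty(E)$, where $E$ has order $k-1$. By Proposition 3.5, Lemma 3.4 applies. Take $\ell_n=\mathrm{ev}_{x_n}$.

We may assume that $B$ is a disk and $\delta\le1$. Apply Lemma 3.4 with $\delta'=\delta/5$, and put $I=I_{t^2}$. Let $M$ bound $|\xi(g)|$ for $\xi\in B'$ and $g\in S(B,\delta')$. Embed $G_B$ in $G_B\times\mathbb R^I$, with the maximum norm, by
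$$f\mapsto\big(f,(t^2f(x_n))_{n\in I}\big).$$
If the image of $f$ has norm less than $1$, then $t^{2-2\delta'}f\in S(B,\delta')$. So $\xi$ has norm at most $Mt^{2\delta'-2}$ on the image.

Extend $\xi$ to the product by the Hahn–Banach theorem. This gives $\xi=\eta+\sum_{n\in I}c_n\ell_n$ on $G_B$, with
$$\|\eta\|_B+t^{-2}\sum_{n\in I}|c_n|\le Mt^{2\delta'-2}.$$
The error $\|\eta\|_B$ is $o(1/t)$. Since $\|\ell_n\|_B\le t^{2\delta'}$ for $n\in I$, we have $\sum_n|c_n|\,\|\ell_n\|_B\le Mt^{4\delta'}=o(t^\delta)$. All indices are at most $T_k(t^{2\delta'})$.

For general $\sigma$, list the real coordinates and then interleave the sequences of the other factors. Split $\xi$ into its components and approximate each on the corresponding projection of $B$. The number of factors is fixed, so the slack in these three estimates absorbs the loss. ∎

At first order, the $p$-th row of a Jacobian is the pullback of the constant 1-form $\lambda y.\pi_p$. The evaluations $\ell_p$ give rows at every simple type.

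**Corollary 3.7 (Rows of the Jacobian).** *Let $\tau$ and $\sigma$ be simple, with $\operatorname{ord}\sigma=k\ge1$. Let $f\in[\![\tau\Rightarrow\sigma]\!]$, let $\omega$ be a 1-form on $[\![\sigma]\!]$, let $A\subseteq[\![\tau]\!]$ be bounded, and let $\delta>0$. For all large $t$ and all $x\in A$, the pullback $\Omega(f)(\omega)(x)$ is within $1/t$, in $\|\cdot\|_A$, of a linear combination of the rows $\Omega(f)(\lambda y.\ell_p)(x)$ with $p\le T_k(t^\delta)$.*

*Proof.* The sets $B=\{df(x)(v):x,v\in A\}$ and $B'=\{\omega(f(x)):x\in A\}$ are bounded by Lemma 3.1. Apply Theorem 3.6. ∎

### 3.4 Tightness

Call a function $a:[t_0,\infty)\to[2,\infty)$ *slow* if $a(t)\le t$ and $\log a(t)/\log t\to0$.

**Lemma 3.8 (Cubes).** *Let $\sigma$ be simple of order $k\ge1$, and let $g\in\mathcal T_k$. There are a problem $(B,B')$ consisting of disks and a slow function $\lambda$ with the following property. For all large $t$ there are $d\ge16\max(g(t),1)$, vectors $u_1,\dots,u_d$ and evaluations $\xi_1,\dots,\xi_d\in B'$ such that:*

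1. *$\xi_a(u_a)=1$, and every evaluation is nonzero on at most one $u_a$;*
2. *$\lambda(t)^{-1}\sum_a\theta_au_a\in B$ for all $\theta\in[-1,1]^d$.*

The proof places a bump function at each word of an error-correcting code inside the cube of the previous order. The bumps are radial for a Euclidean norm, so the bounds on their derivatives do not depend on $d$. All the $u_a$ and $\xi_a$ are denoted by simply typed λ-terms over real constants, addition, multiplication and one bump function.

**Theorem 3.9 (Size of Gradients).** *Let $\sigma$ be simple of order $k\ge1$.*

1. *For every problem at $\sigma$, the functions $\mathrm{len}$, $\dim$ and $\mathrm{bits}$ belong to $\mathcal T_k$.*
2. *For every $g\in\mathcal T_k$ there is a problem at $\sigma$ for which all three are at least $g(t)$ for all large $t$.*

### 3.5 Random Tapes

The second estimate of Theorem 3.6 says that the long tape has small total weight, so we can subsample it. The length then stops growing with the order. Each entry must still name an evaluation, and so the number of bits falls by only one exponential.

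**Theorem 3.10 (Size of Stochastic Gradients).** *Let $\sigma$ be simple of order $k\ge1$.*

1. *Every problem at $\sigma$ has $\mathrm{rlen}(t)\le t^{2+o(1)}$. If $k\ge2$, some problem has $\mathrm{rlen}(t)\ge t^{2-o(1)}$.*
2. *Let $k\ge3$. Every problem at $\sigma$ has $\mathrm{rbits}\in\mathcal T_{k-1}$. For every $g\in\mathcal T_{k-1}$, some problem has $\mathrm{rbits}(t)\ge g(t)$ for all large $t$.*

### 3.6 Forward- and Reverse-mode AD

A *training task* at $\sigma$ consists of a nonempty bounded convex set $A\subseteq[\![\sigma]\!]$ and a bounded set $\mathcal L\subseteq[\![\sigma\Rightarrow\mathsf R]\!]$ of convex losses. A deterministic method knows $A$ and $\mathcal L$. It must find $x\in A$ with $L(x)\le\inf_AL+1/t$ for an unknown $L\in\mathcal L$.

A *reverse query* at $x$ returns $L(x)$ and the functional $dL(x)$. A *forward query* at $(x,v)$ returns the numbers $L(x)$ and $dL(x)(v)$. Queries may be adaptive, and nothing else is counted.

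**Corollary 3.11.** *Let $\sigma$ be simple of order $k\ge1$. Every training task at $\sigma$ can be solved with $O(t)$ reverse queries. For every $g\in\mathcal T_k$, some task needs more than $g(t)$ forward queries for all large $t$.*

## 4 Gradient Descent

A pullback produces an element of $\sigma^*$, while a parameter update has type $\sigma$. In finite dimensions an inner product converts one into the other. To describe when a substitute exists, define *Fréchet types* $\phi$ and *Silva types* $\varsigma$ by
$$\phi::=\mathsf R\mid\phi\times\phi\mid\varsigma\Rightarrow\phi\mid\varsigma^*,\qquad\qquad\varsigma::=\mathsf R\mid\varsigma\times\varsigma\mid\phi^*.$$
A simple type is a Fréchet type exactly when its order is at most one.

**Theorem 4.1 (Descent).** *For any type $\sigma$, possibly containing duals, the following are equivalent.*

1. *$\sigma$ is a Fréchet type.*
2. *There is a smooth map $\mathrm{step}:[\![(\sigma\Rightarrow\mathsf R)\times\sigma]\!]\to[\![\sigma]\!]$ with two properties. First, $L(\mathrm{step}(L,x))<L(x)$ whenever $dL(x)\ne0$. Second, for convex $L$ and any $x_0$, the iterates $x_{n+1}=\mathrm{step}(L,x_n)$ satisfy $L(x_n)\to\inf L$.*
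3. *There is a smooth map $\mathrm{opt}:[\![\sigma\Rightarrow\mathsf R]\!]\to[\![\sigma]\!]$ with $L(\mathrm{opt}\,L)<L(0)$ for every loss of the form $L(x)=(\xi(x)-1)^2$, where $0\ne\xi\in[\![\sigma^*]\!]$.*

The map in (3) may inspect the loss in any smooth way. It could be any closed term of the pullback language, or any fixed number of iterations of a smooth optimiser with internal state.

**Example 4.2.** Return to the type $(\mathsf R\Rightarrow\mathsf R)\Rightarrow\mathsf R$ and the bumps $b_n$ of Example 2.2. The loss
$$L_n(\Phi)=(\Phi(b_n)-\Phi(0)-1)^2$$
asks $\Phi$ to distinguish two inputs, and its minimum is $0$. For $\Phi$ in a bounded set, the distributions $d\Phi(sb_n)$, with $s\in[0,1]$ and $n\ge1$, have a common compact support. So $\Phi(b_n)=\Phi(0)$ for all large $n$, uniformly on that set. The proof of (3)⇒(1) then shows that every smooth optimiser has $L_n(\mathrm{opt}\,L_n)=1$ for all large $n$.

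The theorem concerns unconstrained descent with a smooth rule. It does not exclude methods confined to a known bounded set, as in Corollary 3.11, or methods that may stall for arbitrarily many steps.

## 5 Related Work

### 5.1 Differentiable Programming Languages

Our types and the pullback view of reverse mode are those of Mak and Ong [16]. Blute, Ehrhard and Tasson [2] introduced convenient vector spaces as a model of differential linear logic. Dabrowski and Kerjean [6] built smooth models with an involutive dual.

Brunel, Mazza and Pagani [3] and Smeding and Vákár [23] bound the cost of reverse mode by the cost of the program being differentiated. CHAD [24] represents a cotangent at a function type by a finite collection of arguments paired with output cotangents, which is essentially a tape. Our bounds concern arbitrary gradients of the model, which need not have any exact finite tape. Oktay et al. [20] use random sampling to reduce the memory of first-order AD.

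### 5.2 Approximation of Functionals

**Entropy.** Counting functions by their values on a net, and bounding the count from below with disjoint bumps, goes back to Kolmogorov and Tikhomirov [10]. They also treat functionals on compact sets of functions. For Lipschitz classes on a fixed compact domain, iterating their estimate produces towers. In operator learning, Lanthaler and Stuart [15], Kovachki, Lanthaler and Mhaskar [11], and Lanthaler [14] prove exponential lower bounds for Lipschitz or finitely differentiable operators. In our terms these concern order two.

To our knowledge, neither upper bounds for arbitrary bounded functionals at all orders nor matching lower bounds for infinitely smooth functionals were known. Our networks adapt to bounded sets the countable pseudobases of Michael [17], which Schröder [22] uses in computable analysis.

**Randomisation.** The subsampling in Theorem 3.10 is Maurey's method [21]. The lower bound on random tapes follows Bakhvalov's argument for Monte Carlo quadrature (see [19]). The lower bound on bits is an instance of the index problem in one-way communication [12].

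**Optimisation.** The first half of Corollary 3.11 is the standard analysis of the Frank–Wolfe method [8]. The positive half of Theorem 4.1 combines Sobolev gradients [18] with the convergence argument of [4]. Its grammar resembles Kerjean's polarised model of Fréchet spaces and their duals [9]. Lemma A.1 is classical in substance (compare [5]), and we include a proof for completeness.

## 6 Conclusion and Future Directions

At a simple type of order $k\ge1$, the worst-case size of a gradient grows as $T_k(t^{o(1)})$, and one sequence of evaluations attains this on all bounded sets. Random tapes of nearly quadratic length suffice at every order. Smooth gradient descent exists exactly at the Fréchet types.

**Future Directions.** The coefficients in Theorem 3.6 come from the Hahn–Banach theorem and depend on $B$. We have not given an algorithm that computes them. For forward queries we have proved only a lower bound. Finally, Section 3 does not treat parameter types with a dual to the left of an arrow, such as $\sigma^*\Rightarrow\mathsf R$. Our construction of cubes does not extend to them, and we do not know their growth rates.

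## Appendix A: Proofs

### A.1 Nets and Sampling

**Proof of Lemma 3.1.** Let $B$ be bounded. Since $d^j$ is bounded and $E^{j+1}$ is b-compact, it suffices to treat $j=0$. Suppose that $p(f_n(x_n))\to\infty$ for some continuous seminorm $p$, with $f_n\in B$ and $x_n\in A$. The set $A$ is precompact in some $E_D$, and we may take $D$ closed. After passing to a subsequence, $|x_n-x|_D\le2^{-n}$ for some $x$. By (F3), the $x_n$ lie in $c([0,1])$ for a smooth curve $c$. This contradicts (F1).

Conversely, each derivative of $f\circ c$ is a fixed finite sum of terms $d^jf(c)(c^{(i_1)},\dots,c^{(i_j)})$. On a compact interval the arguments stay in a bounded set, so (F1) applies. ∎

**Proof of Lemma 3.2.** For $N$ in the network of $E$ and $j,M\in\mathbb N$, let
$$[j,N,M]=\{f:|d^jf(x)(v_1,\dots,v_j)|\le M\text{ for all }x,v_1,\dots,v_j\in N\}.$$
We show that the finite intersections of these sets form a network. Fix a bounded $B\subseteq C^\infty(E)$.

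We first claim that for each $j$ and each bounded $A$ there are $N\supseteq A$ and $M$ with $B\subseteq[j,N,M]$. Let $(N_m)$ shrink around $A$. If the claim fails, each $N_m$ contains $j+1$ points at which $|d^jf|>m$ for some $f\in B$. All these points together form a bounded set, contradicting Lemma 3.1.

Now enumerate the sets $[j,N,M]$ that contain $B$, and let $U_m$ be the intersection of the first $m$. Take finite sets $F_m\subseteq U_m$. Given $j$ and a bounded $A$, the claim puts all but finitely many members of $\bigcup_mF_m$ in a single $[j,N,M]$ with $N\supseteq A$. Each remaining member has $d^jf$ bounded on $A^{j+1}$, by Lemma 3.1. So $\bigcup_mF_m$ is bounded, again by Lemma 3.1. Hence $(U_m)$ shrinks around $B$. ∎

**Proof of Lemma 3.3.** For arbitrary sets $N\subseteq E$ and $U\subseteq C^\infty(E)$, call a subset of $N$ *$t$-separated* if its distinct points have $\operatorname{dist}_U>1/t$. Let $P(N,U,t)$ be the supremum of the sizes of such subsets, and put
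$$\Theta_\delta(N,U)=\sup_{i\ge1}\frac{P(N,U,2^i)}{T_k(2^{i\delta})}.$$
Each inequality $\operatorname{dist}_U>1/t$ is witnessed by a single function. Therefore $\Theta_\delta(N,U)$ is the supremum of its values on finite subsets of $N$ and $U$.

*Step 1: $\Theta_\delta(A,B)<\infty$ for bounded $A$ and $B$.* Take $D\supseteq A$ from $(k-1)$-smallness with exponent $\delta/2$. By Lemma 3.1, some $C\ge1$ bounds $|df(z)(v)|$ for $f\in B$ and $z,v\in D$. Then $\operatorname{dist}_B(x,y)\le C|x-y|_D$ on $A$. A translate of $D/(2Ct)$ therefore contains at most one point of a $t$-separated set. So $P(A,B,t)\le T_k((2Ct)^{\delta/2})$ for large $t$. Since $P$ is monotone in $t$, the step follows.

*Step 2: each bounded pair $(A,B)$ lies in a pair $(N,U)$ of network elements with $\Theta_\delta(N,U)<\infty$.* Let $(N_m)$ and $(U_m)$ shrink around $A$ and $B$, using Lemma 3.2. Suppose that $\Theta_\delta(N_m,U_m)=\infty$ for all $m$. Choose finite subsets of $N_m$ and $U_m$ on which $\Theta_\delta>m$. Their unions over $m$ form a bounded pair with $\Theta_\delta=\infty$, contradicting Step 1.

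*Step 3: the sequence.* Enumerate by $m\ge1$ all triples $(N,U,\delta')$ in which $N\ne\varnothing$ and $U$ are network elements, $\delta'>0$ is rational, and $\Theta_{\delta'}(N,U)<\infty$. For the $m$-th triple, choose a maximal $2^i$-separated set $\Lambda_{m,i}\subseteq N$. By maximality, every point of $N$ is within $2^{-i}$ of a point of $\Lambda_{m,i}$ in $\operatorname{dist}_U$.

List $\Lambda_{m,1},\Lambda_{m,2},\dots$ consecutively as $y_{m,1},y_{m,2},\dots$, and put $x_{2^{m-1}(2n-1)}=y_{m,n}$. Then $\Lambda_{m,i}$ occurs among the first $2^m\,i\,\Theta_{\delta'}(N,U)\,T_k(2^{i\delta'})$ terms of $(x_n)$.

Given $A$, $B$ and $\delta$, Step 2 supplies a triple with $N\supseteq A$, $U\supseteq B$ and $\delta'<\delta$. Choose $i$ with $t\le2^i<2t$. Since $\operatorname{dist}_B\le\operatorname{dist}_U$, the lemma follows from (1). ∎

**Proof of Lemma 3.4.** Call $f\in B$ *$t$-null* if $|f(x_n)|\le1/t$ for all $n\in I_t$. We first choose $(x_n)$ so that:

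(∗) For each bounded $A\subseteq E$ there is $C$ such that, for all large $t$, every $t$-null $f$ has $\sup_A|f|\le C/t$.

For $k\ge2$, take the sequence of Lemma 3.3. Given $x\in A$, choose $n\le T_k(t^\delta)$ with $\operatorname{dist}_B(x,x_n)\le1/t$. The set $B$ is uniformly bounded on $A$, so $\|\mathrm{ev}_{x_n}\|_B\le t^\delta$ for large $t$. Thus $n\in I_t$, and $|f(x)|\le2/t$.

For $k=1$, list the grids $\Gamma_i=2^{-i}\mathbb Z^q\cap[-i,i]^q$ one after another. The first $i$ grids have $O(4^{qi})$ points in total. So the first $t^\delta$ terms include a grid $\Gamma_i$ with mesh $h=O(t^{-\delta/(2q)})$, and $i\to\infty$ with $t$.

Fix an integer $r\ge2q/\delta$. For $x\in A$, let $z$ be the grid point obtained by rounding down, and consider the nodes $y\in z+h\{0,\dots,r-1\}^q$. For large $t$ they lie in $\Gamma_i$ and in a fixed compact set, so they have indices in $I_t$. Tensor-product Lagrange interpolation gives weights $w_y$ that reproduce the value at $x$ of every polynomial of degree less than $r$, and $\sum_y|w_y|$ is bounded in terms of $q$ and $r$. Applying this to the Taylor polynomial of $f$ at $x$ gives
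$$f(x)=\sum_yw_yf(y)+O(h^r)=O(1/t),$$
uniformly in $x\in A$ and $t$-null $f$. This proves (∗).

Now let $c$ be a smooth curve, $K$ a compact interval of positive length, and $j\ge0$. Choose an integer $r>j/\delta$. The Landau–Kolmogorov inequality [7, Ch. 2] states that, in the supremum norm on $K$,
$$\|\varphi^{(j)}\|\le C_{K,r}\big(\|\varphi\|^{1-j/r}\,\|\varphi^{(r)}\|^{j/r}+\|\varphi\|\big).$$
Take $\varphi=f\circ c$ with $f$ $t$-null. Then $\|\varphi\|=O(1/t)$ by (∗), and $\|\varphi^{(r)}\|=O(1)$ because $B$ is bounded. So $t^{1-\delta}\|\varphi^{(j)}\|$ is bounded for large $t$. For $t$ in a bounded range it is bounded because $B$ is. By (F1), $S(B,\delta)$ is bounded. ∎

**Proof of Proposition 3.5.** The space $\mathbb R^q$ is $1$-small, and the balls of integer radius about $0$ form a network. Finite products of networks are networks, and finite products of $k$-small spaces are $k$-small by (1). By induction on $k$, it remains to treat $C^\infty(E)$ with $E$ as in Lemma 3.4. This space has a network by Lemma 3.2.

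Let $B\subseteq C^\infty(E)$ be bounded and $0<\delta\le1$. Apply Lemma 3.4 to $B_1=B\cup(B-B)$ and $\delta/3$. Let $D$ be a bounded disk containing $B$ and $S(B_1,\delta/3)$.

Classify $f\in B$ by the integers $\lfloor t^2f(x_n)\rfloor$ for $n\in I_{t^2}$. If $f$ and $f'$ are in the same class, then $t^{2-2\delta/3}(f-f')\in D$, so $f-f'\in D/t$. The number of classes is at most
$$(2t^4+2)^{T_k(t^{2\delta/3})}.$$
By (1), this is at most $T_{k+1}(t^\delta)$ for large $t$. ∎

### A.2 Bounds on Size

We use the Gilbert–Varshamov bound: there is a set $\mathcal C_d\subseteq\{-1,1\}^d$ of at least $e^{d/8}$ words, any two of which differ in at least $d/4$ places. A greedy choice works, because by Hoeffding's inequality each chosen word excludes at most a fraction $e^{-d/8}$ of all words.

**Proof of Lemma 3.8.** Let $s(t)$ be the least number $s\ge3$ with $T_k(s)\ge g(t)$. Since $g\in\mathcal T_k$, the function $\lceil16s(t)\rceil$ is slow on some $[t_0,\infty)$. For slow $a$, put
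$$a^+(t)=\exp\sqrt{\log a(t)\,\log t}.$$
Then $a^+$ is slow, and $a^j/a^+$ is bounded on $[t_0,\infty)$ for each $j$. Fix a smooth $\psi$ with $\psi(0)=1$ and $\psi=0$ on $[\frac19,\infty)$.

We show by induction on $i\ge1$ that every simple type of order $i$ has the following data: a slow $\lambda$ and, for each $t\ge t_0$, a number $d\ge16\,T_i(s(t))$ with vectors $u_a$ and evaluations $\xi_a$ satisfying item 1. We also require that the scaled cubes in item 2, and the evaluations $\xi_a$, form bounded sets as $t$ varies. The lemma follows at $i=k$ by taking absolutely convex hulls. In each case we work in one factor $C^\infty(E)$ with $E$ of order $i-1$, and put zero in the other factors.

*Order 1.* Here $E=\mathbb R^q$. Take $d=\lceil16s\rceil$ and $u_a(x)=\psi((d\cdot x_1-a)^2)$. Let $\xi_a$ be evaluation at $(a/d,0,\dots,0)$. The supports of the $u_a$ are disjoint, so the $j$-th derivatives of $\sum_a\theta_au_a$ are $O(d^j)$. Hence $\lambda=d^+$ works. The evaluation points lie in a fixed compact set.

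*From order $i$ to order $i+1$.* Take the data $d,\lambda,u_a,\xi_a$ in $E$. Give $\mathbb R^d$ the Euclidean norm $|y|^2=\frac1d\sum_ay_a^2$. Distinct words of $\mathcal C_d$ are then at distance at least $1$. For $p\in\mathcal C_d$, define
$$Y(x)=(\lambda\,\xi_a(x))_{a\le d},\qquad x_p=\lambda^{-1}\sum_ap_au_a,\qquad\tilde u_p(x)=\psi\big(|Y(x)-p|^2\big),\qquad\tilde\xi_p=\mathrm{ev}_{x_p}.$$
We have $Y(x_p)=p$, and the closed balls of radius $\frac13$ about the words are disjoint. This gives item 1. The points $x_p$ form a bounded set as $t$ varies, so the $\tilde\xi_p$ do too, by Lemma 3.1.

The $j$-th derivative of $y\mapsto\psi(|y|^2)$ has norm at most a constant $C_j$ that does not depend on $d$. By disjointness, the same bound holds for $\sum_p\theta_p\psi(|y-p|^2)$. The map $Y$ is linear, and $|Y|\le C_A\lambda$ on each bounded set $A$, because the $\xi_a$ form a bounded set. So the $j$-th derivative of $\sum_p\theta_p\tilde u_p$ is at most $C_j(C_A\lambda)^j$ on $A^{j+1}$. By Lemma 3.1, the slow function $\lambda^+$ works.

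Finally, $|\mathcal C_d|\ge e^{2T_i(s)}=T_{i+1}(s)^2\ge16\,T_{i+1}(s)$, since $s\ge3$. ∎

In the next three proofs, $\lambda$ stands for $\lambda(t)$ and $v_\theta$ for $\lambda^{-1}\sum_a\theta_au_a$. We take $t$ so large that $\lambda<t/4$.

**Proof of Theorem 3.9.** (1) The bounds on $\mathrm{len}$ and $\dim$ are contained in Theorem 3.6. For $\mathrm{bits}$, let $M$ bound $\|\xi\|_B$ on $B'$ and put $m=\dim(2t)$. A ball of radius $M+1$ in an $m$-dimensional seminormed space is covered by at most $(1+4(M+1)t)^m$ balls of radius $1/(2t)$. Encoding $\xi$ by a centre within $1/t$ of it takes $O(m\log t)$ bits. Now use (1).

(2) Take the problem of Lemma 3.8.

*Length.* Let $\xi=\frac1d\sum_a\xi_a$. A tape of length at most $d/2$ vanishes on at least $d/2$ of the $u_a$. Let $\theta$ be the indicator of those indices. The tape vanishes on $v_\theta$, while $\xi(v_\theta)\ge1/(2\lambda)>1/t$. So $\mathrm{len}(t)>d/2$.

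*Dimension.* A subspace of dimension less than $d$ annihilates some $v_\theta$ with $\max_a|\theta_a|=1$. Some $\xi_a$ has $|\xi_a(v_\theta)|=1/\lambda>1/t$. So $\dim(t)\ge d$.

*Bits.* Consider the functionals $\frac1d\sum_ap_a\xi_a\in B'$ for $p\in\mathcal C_d$. Those of distinct words $p$ and $p'$ differ by at least $1/(2\lambda)>2/t$ on $v_{(p-p')/2}$. They need distinct encodings, so $\mathrm{bits}(t)\ge d/8$. ∎

**Proof of Theorem 3.10.** *Upper bounds.* Apply Theorem 3.6 with $2t$ in place of $t$, and put $W=(2t)^\delta$. Discard the indices with $\|\ell_p\|_B=0$. Let $X$ be the random functional that equals
$$W\,\operatorname{sign}(c_p)\,\ell_p/\|\ell_p\|_B\quad\text{with probability}\quad|c_p|\,\|\ell_p\|_B/W,$$
and equals $0$ otherwise. For $v\in B$ we have $|X(v)|\le W$ and $|\mathbb E X(v)-\xi(v)|\le1/(2t)$. The average of $m=\lceil(2tW)^2\rceil$ independent copies therefore has mean square error at most $1/t^2$. So $\mathrm{rlen}(t)=O(t^{2+2\delta})$ for every $\delta>0$.

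Each copy takes one of at most $2T_k((2t)^\delta)+1$ values, from a list that does not depend on $\xi$. For $k\ge3$ this gives a code of $O\big(m\,T_{k-1}((2t)^\delta)\big)$ bits. By the second form of (1), $\mathrm{rbits}\in\mathcal T_{k-1}$.

*Lower bound on length.* For $k\ge2$ the function $g(t)=t^2$ is in $\mathcal T_k$. Apply Lemma 3.8 to it. Suppose that random tapes of length at most $m$ suffice, where $1\le m\le t^2$. Let $\xi=\frac1{2m}\sum_{a\le2m}\xi_a$, and let $\theta$ be uniform in $\{-1,1\}^d$.

Any fixed tape of length at most $m$ vanishes on at least $m$ of $u_1,\dots,u_{2m}$. Its error on $v_\theta$ is thus a linear form in $\theta$ with at least $m$ coefficients of modulus $1/(2m\lambda)$. The mean square of this form is at least $1/(4m\lambda^2)$. Averaging over the tape and then fixing $\theta$ gives $1/t^2\ge1/(4m\lambda^2)$. So $m\ge t^2/(4\lambda^2)=t^{2-o(1)}$.

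*Lower bound on bits.* For $g\in\mathcal T_{k-1}$, apply Lemma 3.8 to $e^g\in\mathcal T_k$. Test a code of $\beta$ bits on $(\xi_a,v_\theta)$, with $a\le d$ and $\theta\in\{-1,1\}^d$ uniform and independent. The correct answer is $\theta_a/\lambda$.

Fix the seed. The encoder splits the indices into at most $2^\beta$ classes. On a class of size $n$, the decoder's best answer is the class average of $\theta_a/\lambda$, whose mean square error is $\lambda^{-2}(1-1/n)$. The overall mean square error is therefore at least $\lambda^{-2}(1-2^\beta/d)$, for every seed. This exceeds $1/t^2$ unless $2^\beta>d/2$. Hence $\beta\ge g(t)$. ∎

**Proof of Corollary 3.11.** For the upper bound, start at any $x_0\in A$ and put $\gamma_n=2/(n+2)$. Choose $y_n\in A$ that minimises $dL(x_n)$ on $A$ to within $\gamma_n$, and let $x_{n+1}=(1-\gamma_n)x_n+\gamma_ny_n$. By Lemma 3.1, second derivatives at points of $A$ in directions from $A-A$ are bounded uniformly over $\mathcal L$. Convexity and Taylor's theorem show that $e_n=L(x_n)-\inf_AL$ satisfies $e_{n+1}\le(1-\gamma_n)e_n+C\gamma_n^2$. By induction, $e_n\le4C/(n+2)$ for $n\ge1$.

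For the lower bound, take $A=B$ and $\mathcal L=B'$ from Lemma 3.8, so that all losses are linear. Run a method with at most $g(t)$ forward queries on the zero loss. Its query points, directions and output number at most $2g(t)+1<d$. So some $L=\sum_ac_a\xi_a$ with $\sum_a|c_a|=1$ vanishes on all of them. On this $L$ the method has the same run and returns a point of loss $0$. But $\inf_AL\le-1/\lambda<-1/t$. ∎

### A.3 Gradient Descent

**Lemma A.1.** *Every Fréchet type denotes a separable Fréchet space in which bounded sets are relatively compact.*

*Proof.* We prove two statements by simultaneous induction.

- For a Fréchet type, the bounded sets are those of an increasing sequence of seminorms $p_n$, and the unit ball of $p_{n+1}$ is precompact for $p_n$.
- For a Silva type, there is an increasing sequence of bounded disks $D_n$ such that every bounded set lies in one of them, and $D_n$ is precompact for $|\cdot|_{D_{n+1}}$.

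The first statement implies the lemma. A metrisable convenient space is complete, and the precompactness condition gives separability and relative compactness.

The cases of $\mathsf R$ and products are immediate. For $\varsigma^*$, use the seminorms $\|\cdot\|_{D_n}$ and the Arzelà–Ascoli theorem. For $\phi^*$, use $D_n=\{\xi:|\xi|\le n\,p_n\}$. Every bounded set lies in one of these by the Banach–Steinhaus theorem, and Arzelà–Ascoli again gives precompactness.

For $\varsigma\Rightarrow\phi$, the domain is b-compact. By Lemma 3.1, the bounded sets are those of the seminorms
$$q_n(f)=\max_{j\le n}\ \sup_{x,v_1,\dots,v_j\in D_n}p_n\big(d^jf(x)(v_1,\dots,v_j)\big).$$
Let $q_{n+1}(f)\le1$ and $j\le n$. On $D_n^{j+1}$, the map $d^jf$ takes values in the unit ball of $p_{n+1}$, and it is $(j+1)$-Lipschitz from $|\cdot|_{D_{n+1}}$ to $p_n$. Arzelà–Ascoli shows that the unit ball of $q_{n+1}$ is precompact for $q_n$. ∎

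Call a sequence $(v_n)$ of nonzero vectors *free* if $(c_nv_n)$ is bounded for every choice of scalars $c_n$. By choosing the $c_n$ large, we obtain two facts.

- If $(v_n)$ is free in $E$, then each bounded subset of $E'$ annihilates all but finitely many $v_n$.
- A sequence of nonzero $\xi_n\in E'$ is free if and only if, on each bounded subset of $E$, all but finitely many $\xi_n$ vanish.

**Lemma A.2.** *If $\sigma$ is not a Silva type, then $[\![\sigma]\!]$ contains a free sequence. If $\sigma$ is not a Fréchet type, then $[\![\sigma]\!]'$ contains a free sequence.*

*Proof.* We use induction on $\sigma$. Injective bounded linear maps preserve free sequences, which settles products.

Let $\sigma=\tau^*$. If $\sigma$ is not Silva, then $\tau$ is not Fréchet, and $[\![\sigma]\!]=[\![\tau]\!]'$ has a free sequence. If $\sigma$ is not Fréchet, then $\tau$ is not Silva. So $[\![\tau]\!]$ has a free sequence, and it injects into $[\![\tau]\!]''=[\![\sigma]\!]'$.

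Let $\sigma=\tau_1\Rightarrow\tau_2$. All types denote nonzero spaces, so we may fix nonzero $\ell\in[\![\tau_1]\!]'$, $w\in[\![\tau_2]\!]$ and $\eta\in[\![\tau_2]\!]'$. The maps $x\mapsto b_n(\ell(x))\,w$ form a free sequence by (F1), since almost all of them vanish near any compact piece of a curve.

If $\sigma$ is not Fréchet, there are two cases. If $\tau_2$ is not Fréchet, take $(\eta_n)$ free in $[\![\tau_2]\!]'$ and put $\xi_n(f)=\eta_n(f(0))$. Otherwise $\tau_1$ is not Silva. Take $(v_n)$ free in $[\![\tau_1]\!]$ and put $\xi_n(f)=\eta(df(0)(v_n))$. Constant maps in the first case, and linear maps of rank one in the second, show that $\xi_n\ne0$. For $f$ in a bounded set, both $f(0)$ and $\eta\circ df(0)$ range over bounded sets. So almost all $\xi_n$ vanish on that set, and $(\xi_n)$ is free. ∎

**Proof of Theorem 4.1.** (2)⇒(3). Take $\mathrm{opt}\,L=\mathrm{step}(L,0)$, and note that $dL(0)=-2\xi\ne0$.

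(3)⇒(1). Suppose that $\sigma$ is not a Fréchet type, and let $(\xi_n)$ be free in $[\![\sigma]\!]'$. By (F3) there is a smooth curve $c$ with $c(1/n)=\xi_n$. The loss $L_\xi=(\xi(\cdot)-1)^2$ depends smoothly on $\xi$. So $r\mapsto\mathrm{opt}\,L_{c(r)}$ is a smooth curve, and its image of $[0,1]$ is bounded. For large $n$, the functional $\xi_n$ vanishes on this image. Then $L_{\xi_n}(\mathrm{opt}\,L_{\xi_n})=1=L_{\xi_n}(0)$, contradicting (3).

(1)⇒(2). By Lemma A.1, $E=[\![\sigma]\!]$ has a sequence $(e_n)$ with dense span. Since $E$ is metrisable, we can rescale this sequence to be bounded. Define bounded linear maps $J:\ell^2\to E$ and $J^*:E'\to\ell^2$ by
$$Jy=\sum_n2^{-n}y_ne_n,\qquad J^*\xi=(2^{-n}\xi(e_n))_n.$$
The map $J$ has dense range, so $J^*$ is injective. Given $L$ and $x$, put
$$w=J^*dL(x),\quad a=\|w\|^2,\quad h(r)=L(x-rJw),\quad M=\int_0^1h''(r)^2\,dr,\quad\gamma=\frac{a^2}{1+a^2+M}.$$
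Let $\mathrm{step}(L,x)=x-\gamma Jw$. This is smooth by (F2).

We have $h'(0)=-a$, $\gamma<1$ and $\gamma M\le a^2$. Taylor's formula and the Cauchy–Schwarz inequality give
$$h(\gamma)-h(0)\le-a\gamma+\sqrt{\gamma^3M/3}\le-a\gamma/3.\tag{2}$$
This is negative whenever $dL(x)\ne0$.

Now let $L$ be convex, and write $w_n,a_n,\gamma_n$ for the values at the $n$-th iterate. Then $x_n=x_0+Jy_n$, where $y_0=0$ and $y_{n+1}=y_n-\gamma_nw_n$. Suppose that the nonincreasing sequence $L(x_n)$ has a limit greater than $\inf L$. By (2), $\sum_n\gamma_na_n<\infty$.

Since $L$ is continuous and $J$ has dense range, there are $z\in\ell^2$ and $\kappa>0$ with $L(x_n)-L(x_0+Jz)\ge\kappa$ for all $n$. Convexity gives $\langle w_n,y_n-z\rangle\ge\kappa$. Hence
$$\|y_{n+1}-z\|^2\le\|y_n-z\|^2+\gamma_n^2a_n,$$
so $(y_n)$ is bounded. The inequality $\langle w_n,y_n-z\rangle\ge\kappa$ then bounds $a_n$ away from zero.

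The sequence $(x_n)$ is bounded, so its closure is compact by Lemma A.1. On this closure, $a$ and $\gamma$ are continuous and positive. Thus $\gamma_na_n$ is bounded away from zero, contradicting $\sum_n\gamma_na_n<\infty$. ∎
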